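# A Blind Spot of Subsampling Tests for the Null of Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Reuvers (2019) propose three Bonferroni subsampling tests for the null of cointegration in polynomial regressions and leave their power theory open. One test prefilters the residuals with an autoregression, and two use kernel estimators. We study these tests with block length of order $T^\lambda$ and lag order $T^\kappa$, where $0<\kappa<1/3$ and $\kappa<\lambda<1$. The alternatives consist of one equation with a Gaussian random walk regressor and independent Gaussian $I(d)$ errors, $1/2<d\le1$. The prefiltered test is consistent for every such $d$ except $d^*=1-(1-\lambda)/(2-2\kappa)$, where its power tends to zero. With Bartlett weights and Andrews' bandwidth, the kernel tests are inconsistent at $d=1$, and their power tends to zero on $[(1+3\lambda)/4,1)$, which always contains $d^*$. Running the prefiltered test with two block exponents restores consistency on this family. Under the null, with any fixed number of equations and $2r>4$ moments, the prefiltered test has limiting size $1-e^{-\alpha}$ if $\lambda>1/r$. Its size can tend to one if $\lambda<1/r$.

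**JEL Classification**: C12, C22, C32

**Keywords**: Cointegrating Polynomial Regression, Cointegration Testing, Fractional Integration, Fully Modified GLS, Subsampling

## 1 Introduction

In nonlinear cointegrating regressions, the residual-based statistic of Kwiatkowski et al. (1992) generally has a limit that involves nuisance parameters. Choi and Saikkonen (2010) avoid this by computing the statistic on short blocks of residuals and combining the blocks with the Bonferroni inequality. Wagner and Hong (2016) apply the idea to cointegrating polynomial regressions, and Hanck and Massing (2021) study nonlinear cointegration testing under heteroskedasticity. Lin and Reuvers (2019), henceforth LR, give three multivariate subsampling tests. Two are normalised by kernel estimators. The third filters fully modified GLS (FM-GLS) residuals with a banded inverse autocovariance matrix (BIAM). In their simulations power grows with the sample size, and the prefiltered test is the weakest. They list the behaviour of the BIAM for nonstationary series, and with it the power of the tests, as an open question.

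Three strands of earlier work bear on this question. First, automatic bandwidths and autoregressive prewhitening can make full-sample stationarity tests inconsistent against unit roots (Choi, 1994; Müller, 2005; Sul, Phillips and Choi, 2005). Vogelsang (1999) explains nonmonotonic power in tests for a mean shift by a similar inflation of the variance estimate. Our result on the kernel tests rests on this known mechanism. Second, Lee and Schmidt (1996) and Lee and Amsler (1997) show that the full-sample test with a deterministic bandwidth is consistent against fractional alternatives. Third, Sowell (1990) obtains the order of the first-order autoregressive coefficient under fractional integration, and Krämer (1998) studies the augmented Dickey–Fuller test in that setting. To our knowledge, no power result is available for the prefiltered block statistic.

We make three contributions. First, we find the exact stochastic order of the prefiltered statistic for a single equation with a Gaussian random walk regressor and independent Gaussian $I(d)$ errors, $1/2<d<1$. With block length $b$ and lag order $q$, under mild rate conditions, this order is
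$$\frac kb+\frac bk,\qquad k=q^{2-2d}T^{2d-1}.$$
For power-law tuning, the test therefore misses exactly one value of $d$, while detecting both weaker and stronger nonstationarity. The proof covers the feasible FM-GLS estimator with all its corrections. Second, we find where the kernel tests are consistent on the same family. They also miss that value of $d$. Against a unit root they are inconsistent and the prefiltered test is consistent, which reverses the ranking seen in LR's simulations. Third, we find the critical block exponent for the size of the Bonferroni procedure. The conditions in LR allow blocks so short that a true null is rejected with probability tending to one.

Section 2 defines the model and the tests. Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

We use the following notation. The letters $c,C$ denote positive constants. We write $X_T\asymp_p Y_T$ if $X_T/Y_T$ and $Y_T/X_T$ are both $O_p(1)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the $\ell^1$ norm or the norm it induces, and $\preceq$ is the Loewner order. Lag polynomials are identified with their coefficient vectors.

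## 2 The Model

Consider the system
$$y_{it}=z_{it}'\beta_i+u_{it},\qquad \Delta x_t=v_t,\quad x_0=0,\qquad i\le n,\ t\le T,$$
where $z_{it}$ contains a polynomial trend and powers of $x_{it}$. For $n=1$ we drop the index $i$ and scale the regressors as
$$z_t=\big(1,\ t/T,\dots,(t/T)^p,\ X_t,\dots,X_t^s\big)',\qquad X_t=x_t/\sqrt T,$$
with fixed $p\ge0$ and $s\ge1$. The scaling changes no residual. Let $\hat u_t$ be the OLS residuals.

Fit a VAR($\ell$) without intercept to $\hat u_t$ by least squares over $t=\ell+1,\dots,T$. Denote its lag polynomial by $\hat A_\ell(L)$ and its residual covariance, with divisor $T-\ell$, by $\hat S_\ell$. The BIAM $\hat\Psi$ is the matrix of the quadratic form
$$f\mapsto\sum_{t=1}^T\big\|\hat S_{\ell_t}^{-1/2}\hat A_{\ell_t}(L)f_t\big\|^2,\qquad \ell_t=\min(t-1,q).\tag{2.1}$$

The FM-SOLS, FM-SUR and FM-GLS estimators are defined in Theorem 3 of LR. We need their formulas only for $n=1$. Put $\zeta_t=(\hat u_t,v_t)'$ and $\dot Z=\sum_t\partial z_t/\partial x_t$, and let $Z$ have rows $z_t'$. FM-SOLS and FM-SUR then both equal
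$$\hat\beta^{K}=(Z'Z)^{-1}\big[Z'(y-\hat cv)-(\hat\Delta_{vu}-\hat c\,\hat\Delta_{vv})\dot Z\big],\qquad \hat c=\hat\Omega_{uv}/\hat\Omega_{vv},\tag{2.2}$$
where $\hat\Omega$ and $\hat\Delta$ are kernel estimators of the two-sided and one-sided long-run covariances, computed from $\zeta_t$. The FM-GLS estimator is
$$\hat\beta^{G}=(Z'\hat\Psi Z)^{-1}\big[Z'\hat\Psi y-c_2Z'v-(c_1-c_2\tilde\Delta_{vv})\dot Z\big],\qquad c_1=\frac{\tilde\Sigma_{uv}}{\tilde\Sigma_{uu}},\quad c_2=\frac{\tilde\Omega_{uv}}{\tilde\Omega_{uu}\tilde\Omega_{vv}}.\tag{2.3}$$
Here $\hat F(L)$ and $\tilde\Sigma$ are the lag polynomial and residual covariance of a least squares VAR($q$) for $\zeta_t$, and $\tilde\Omega=\hat F(1)^{-1}\tilde\Sigma\hat F(1)^{-1\prime}$. We set $c_2=0$ if $\hat F(1)$ is singular. To define $\tilde\Delta_{vv}$, let $(u_t^*,v_t^*)_{t\le T}$ be an artificial series whose covariance matrix is the inverse of the BIAM of $\zeta_t$. Then $\tilde\Delta_{vv}=\sum_{0\le i<\bar r}\operatorname{Cov}(v^*_{T-i},v^*_T)$ for a truncation point $\bar r$.

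Take $M=\lfloor T/b\rfloor$ disjoint blocks of $b$ consecutive dates, starting at $t_1,\dots,t_M$. Given residuals $\check u_t$, put $\varphi_{j,t}=\sum_{i=t_j}^t\check u_i$, with $\varphi_{j,t}=0$ for $t<t_j$. For $b\le T-q$, the statistics of LR can be written as
$$K_j^{BIAM}=\frac1{b^2}\sum_{t=t_j}^{t_j+b-1}\big\|\hat S_q^{-1/2}\hat A_q(L)\varphi_{j,t}\big\|^2,\qquad K_j^{ker}=\frac1{b^2}\sum_{t=t_j}^{t_j+b-1}\big\|\hat\Omega_{u.v}^{-1/2}\varphi_{j,t}\big\|^2,\tag{2.4}$$
where $\hat\Omega_{u.v}=\hat\Omega_{uu}-\hat\Omega_{uv}\hat\Omega_{vv}^{-1}\hat\Omega_{vu}$. The *prefiltered test* uses $K_j^{BIAM}$ with the FM-GLS residuals. The two *kernel tests* use $K_j^{ker}$ with the FM-SOLS or FM-SUR residuals of $y_t-\hat\Omega_{uv}\hat\Omega_{vv}^{-1}v_t$.

Fix $\alpha\in(0,1)$. Each test rejects when $K_{\max}=\max_jK_j$ exceeds the upper $\alpha/M$ quantile $c_{\alpha/M}$ of $\int_0^1\|W\|^2$, where $W$ is an $n$-dimensional standard Brownian motion. This integral is a weighted sum of independent $\chi^2_n$ variables with largest weight $4/\pi^2$. By Zolotarev (1961), as $x$ and $M$ tend to infinity,
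$$P\Big(\int_0^1\|W\|^2>x\Big)\sim C_nx^{n/2-1}e^{-\pi^2x/8},\qquad c_{\alpha/M}\sim\frac8{\pi^2}\log M.\tag{2.5}$$

**Example 1.** The following informal calculation shows the mechanism. Let $n=q=1$, so that $\hat A_1(L)=1-\hat\rho L$. A nonstationary residual is nearly constant over a short block. Hence
$$\hat A_1(L)\varphi_{j,t_j+i}\approx\check u_{t_j}\big(1+(1-\hat\rho)i\big).$$
For $I(d)$ errors, both $\check u_t^2$ and $1/(1-\hat\rho)$ are of order $k=T^{2d-1}$. The two terms in the bracket thus contribute $k/b$ and $b/k$ to the statistic. If $b=\sqrt T$ and $d=3/4$, neither contribution diverges.

## 3 Asymptotic Theory

We treat the size first, then the power of the prefiltered test, and then that of the kernel tests. The conclusions are simplest under power-law tuning.

**Assumption 1 (Tuning).** The sequences $q\asymp T^\kappa$ and $b\asymp T^\lambda$ and the block positions are nonrandom, with $0<\kappa<1/3$ and $\kappa<\lambda<1$. Moreover, $\bar r\to\infty$, $\bar r=O(q)$ and $\bar rq^3/T\to0$.

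These are exactly the power laws for $q$ and $b$ that LR allow.

### 3.1 Size of the Bonferroni Procedure

The null hypothesis is Assumption 1 of LR.

**Assumption 2 (Null).** We have $A(L)u_t=\eta_t$ and $D(L)v_t=\varepsilon_t$. The vectors $(\eta_t',\varepsilon_t')'$ are i.i.d. with mean zero, positive definite covariance and $2r$ finite moments, $r>2$. Both lag polynomials have leading coefficient $I$ and nonzero determinant on the closed unit disc, and $\sum_jj(\|A_j\|+\|D_j\|)<\infty$.

LR derive the limit law of each $K_j$ and infer that the Bonferroni test has asymptotic level $\alpha$. Since $M\to\infty$, this step requires control of tail probabilities of order $1/M$. That control fails for short blocks.

**Theorem 1 (Critical Block Exponent).** *Let Assumption 1 hold and fix $n\ge1$ and $r>2$.*

*(a) If $\lambda>1/r$, then under Assumption 2 the rejection probability of the prefiltered test tends to $1-e^{-\alpha}$. The same holds for the kernel tests if $\hat\Delta$ is consistent and $\hat\Omega-\Omega=o_p(1/\log T)$.*

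*(b) If $\lambda<1/r$, there is an i.i.d. process $(u_t,v_t)$ satisfying Assumption 2 under which the rejection probability of the prefiltered test tends to one. The same holds for the kernel tests if $\hat\Omega$ and $\hat\Delta$ are consistent.*

In particular, blocks of order $\sqrt T$ make the prefiltered test valid under all of Assumption 2, and no smaller exponent does.

### 3.2 Power of the Prefiltered Test

**Assumption 3 (Alternative).** We have $n=1$, $u_0=0$ and $\Delta u_t=w_t=(1-L)^{1-d}\eta_t$. The sequences $(\eta_t)_{t\in\mathbb Z}$ and $(v_t)$ are independent and i.i.d. standard normal. Either $d=1$, or $d=d_T$ converges to a limit in $(1/2,1)$. We call the latter the fractional case.

**Theorem 2 (Order of the Prefiltered Statistic).** *Let Assumption 3 hold and let $q\ge1$ be nonrandom with $q^3/T\to0$. The blocks may depend on the data, provided that $q/b+b/T\to_p0$. Put $k=q^{2-2d}T^{2d-1}$.*

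*(a) If $\check u_t=y_t-z_t'\check\beta$ for an arbitrary estimator $\check\beta$, then*
$$K_{\max}^{BIAM}\asymp_p\Big(1+\frac{\|\check\beta-\beta\|^2}{T^{2d-1}}\Big)\Big(\frac kb+\frac bk\Big).$$

*(b) In the fractional case, suppose that $q=O(T^\kappa)$ for some $\kappa<1/3$ and that $\bar r=O(q)$. Then $\hat\beta^G-\beta=O_p(T^{d-1/2})$, and the prefiltered statistic satisfies $K^{BIAM}_{\max}\asymp_p k/b+b/k$.*

The number $k$ is the order of the memory length $|\hat A_q'(1)/\hat A_q(1)|$ of the fitted filter in the fractional case. The statistic stays bounded when this length matches the block length.

### 3.3 Power of the Kernel Tests

We follow the simulations in LR and use Bartlett weights $(1-|i|/m)_+$ with the bandwidth of Andrews (1991), in its AR(1) plug-in form:
$$m=1.1447(\hat\alpha_1T)^{1/3},\qquad \hat\alpha_1=\sum_{a}\frac{4\hat\rho_a^2\hat\sigma_a^4}{(1-\hat\rho_a)^6(1+\hat\rho_a)^2}\Big/\sum_a\frac{\hat\sigma_a^4}{(1-\hat\rho_a)^4}.\tag{3.1}$$
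Here $(\hat\rho_a,\hat\sigma_a^2)$, $a\in\{u,v\}$, come from least squares AR(1) fits to $\hat u_t$ and $v_t$.

**Theorem 3 (Kernel Tests).** *Let Assumption 3 hold, let the blocks be nonrandom with $1/b+b/T\to0$, and use the bandwidth (3.1).*

*(a) In the fractional case put $m_T=T^{(4d-1)/3}$. The power tends to one if $b/(m_T\log M)\to\infty$, and to zero if $b/(m_T\log M)\to0$.*

*(b) If $d=1$, the limit superior of the power is at most $1-p_0$, where $p_0>0$ depends only on $p$ and $s$.*

Part (b) concerns the classical spurious regression between independent random walks. Neither the level nor the block length affects the bound.

### 3.4 The Blind Spot

In this subsection the kernel tests use (3.1). Define
$$d^*=1-\frac{1-\lambda}{2(1-\kappa)},\qquad d^\dagger=\frac{1+3\lambda}4 .$$
Assumption 1 gives $1/2<d^*<1$, and $\kappa<1/3$ is equivalent to $d^\dagger<d^*$.

**Corollary 1.** *Under Assumptions 1 and 3 with fixed $d\in(1/2,1]$, the limiting power is as follows.*

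| | $d<d^\dagger$ | $d^\dagger\le d<1,\ d\ne d^*$ | $d=d^*$ | $d=1$ |
|---|---|---|---|---|
| Prefiltered test | 1 | 1 | 0 | 1 |
| Kernel tests | 1 | 0 | 0 | $\limsup\le1-p_0$ |

For example, with $b\asymp T^{1/2}$ and $q\asymp T^{1/4}$, all three tests accept $I(2/3)$ errors with probability tending to one. Leaving power laws does not remove the defect, but a second block length does.

**Corollary 2.** *(a) Let the tuning be nonrandom with $q\le T^{1/3-\epsilon}$, $T^\epsilon q\le b\le T^{1-\epsilon}$ and $\bar r=O(q)$, for some $\epsilon>0$. There is a sequence $d_T$ in a compact subset of $(1/2,1)$ along which, in the model of Assumption 3, the probability that any of the three tests rejects tends to zero.*

*(b) Run the prefiltered test at level $\alpha/2$ for two exponents $\lambda_1\neq\lambda_2$ in $[1/2,1)$, each under Assumption 1, and reject if either run rejects. This test has asymptotic level $\alpha$ under Assumption 2. It is consistent under Assumption 3.*

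**Remark 1.** Theorem 2 allows random block lengths. The blind spot of the prefiltered test therefore survives any rule, such as minimum volatility, that selects $b$ from $[cT^\lambda,CT^\lambda]$. It also shrinks slowly: the statistic is $O_p(1)$ whenever $d=d^*+O(1/\log T)$.

## 4 Conclusion

The block limit theorem of LR yields a valid Bonferroni test when the blocks are long enough relative to the number of moments. It cannot be supplemented by consistency against all nonstationary errors. Every admissible power-law tuning leaves a fixed Gaussian alternative that all three tests miss. Within the fractional family studied here, the prefiltered test misses only one point, and two block lengths repair it.

The power results are restricted to one equation, Gaussian innovations, an exogenous regressor and a nonrandom lag order. The size at $\lambda=1/r$ is not settled. All results are asymptotic, and because the critical value grows only logarithmically, the power at $d^*$ may approach zero slowly.

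## Appendix: Proofs of Main Theorems

### A.1 Size

**Proof of Theorem 1.** Let $\Psi$ be the matrix (2.1) built from the population predictors $A_\ell(L)$ and their error variances $S_\ell$. We use three results of LR that hold under Assumptions 1 and 2.

1. $\|\hat\Psi-\Psi\|=O_p(\sqrt{q^3/T})$ (their Theorem 2).
2. For each fully modified estimator, $\max_{i,t}|z_{it}'(\hat\beta_i-\beta_i)|=O_p(T^{-1/2})$ (from their Theorem 3; the kernel versions need consistent $\hat\Omega,\hat\Delta$).
3. $A_q(L)=A_q(1)+(1-L)\tilde A_q(L)$, where the coefficients of $\tilde A_q$ are absolutely summable uniformly in $q$. Also $\|A_q(1)-A(1)\|+\|S_q-\operatorname{Var}\eta_t\|=O(q^{-1/2})$ (their Lemma 1 and the proof of their truncation bound).

**(a)** By Einmahl (1989), on a suitable probability space the first $T$ partial sums of centred i.i.d. vectors with $2r>4$ moments are within $O_p(T^{1/(2r)})$ of a Brownian motion with the same covariance. The errors and their Beveridge–Nelson remainders are stationary with $2r$ moments, so their maxima are also $O_p(T^{1/(2r)})$. Brownian increments over spans of length at most $b$ are uniformly $O_p(\sqrt{b\log T})$. By result 2, estimating $\beta$ changes $\varphi_{j,t}$ by $O_p(b/\sqrt T)$.

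Since $1/r<\lambda<1$, result 3 gives, for a standard Brownian motion $W$ and some $\epsilon>0$,
$$b^{-1/2}S_q^{-1/2}A_q(L)\varphi_{j,t}=b^{-1/2}\big(W(t)-W(t_j-1)\big)+O_p(T^{-\epsilon})$$
uniformly over blocks and dates. Replacing the resulting sums by integrals changes the statistics by $O_p(\log T/\sqrt b)$. The statistic $K_j^{BIAM}$ is a quadratic form in a principal submatrix of $\hat\Psi$, so by result 1 estimating $\Psi$ changes it by $O_p(\sqrt{q^3/T}\log T)$.

Hence $\max_j|K_j-K_j^0|=o_p(1)$ for independent copies $K_j^0$ of $\int_0^1\|W\|^2$. For the kernel tests the corresponding display has error $o_p((\log T)^{-1/2})$, which gives the same conclusion. By (2.5), $MP(K_1^0>c_{\alpha/M}+\epsilon_T)\to\alpha$ whenever $\epsilon_T\to0$. The acceptance probability therefore tends to $e^{-\alpha}$.

**(b)** Choose $a\in(2r,2/\lambda)$. Let the $u_{it}$ be i.i.d. and symmetric with $P(|u_{it}|>x)=x^{-a}$ for $x\ge1$. Let the $v_{it}$ be i.i.d. standard normal and independent of $u$. Put $x=T^{1/a}/\log T$.

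The vector $\varphi_j^0$ of partial sums of $u_{1t}$ in block $j$ is a sum of independent symmetric vectors. A date $t$ in the first half of the block contributes a vector of norm at least $|u_{1t}|\sqrt{b/2}$. Lévy's inequality states that $P(\max_i\|\xi_i\|>y)\le2P(\|\sum_i\xi_i\|>y)$ for independent symmetric $\xi_i$ (Ledoux and Talagrand, 1991, Proposition 2.3). Thus
$$P\big(\|\varphi_j^0\|>x\sqrt{b/2}\big)\ge cbx^{-a}.$$
The blocks are independent and $Mbx^{-a}\to\infty$. With probability tending to one, $\max_jb^{-1}\|\varphi^0_j\|\ge x/\sqrt{2b}\ge T^\epsilon$ for some $\epsilon>0$.

Estimating $\beta$ changes these norms by $O_p(\sqrt{b/T})$, and the term in $v_t$ in the kernel residuals changes them by $o_p(\sqrt{\log T})$. The weighting matrices converge in norm to a positive multiple of the identity. Since $c_{\alpha/M}=O(\log T)$, the tests reject. ∎

### A.2 The Fitted Autoregression under the Alternative

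From now on Assumption 3 holds and $q^3/T\to0$. Put
$$\delta=1-d,\qquad\nu=T^{2d-1},\qquad\Pi=q^\delta,\qquad k=\nu\Pi^2,\qquad N=T-q.$$
Then $k/q\to\infty$ and $k\le T$. In the fractional case $k/T\to0$. Write
$$\langle f_t,g_t\rangle=N^{-1}\sum_{t=q+1}^Tf_tg_t',\qquad\|f_t\|_N^2=\operatorname{tr}\langle f_t,f_t\rangle.$$
Inequalities between random quantities are understood to hold with probability tending to one.

Let $\Gamma$ be the covariance matrix of $\mathbf w_t=(w_t,\dots,w_{t-q+1})'$, and put $\xi_t=\Gamma^{-1/2}\mathbf w_t$. For polynomials of degree below $q$ let $\|\psi\|_\Gamma^2=\psi'\Gamma\psi$. Let $\phi$ minimise this norm subject to $\phi_0=1$.

For $0<\delta<1/2$, the explicit formulas of Hosking (1981) give the following facts, locally uniformly in $\delta$. The autocovariances of $w_t$ satisfy $\gamma_i<0$ for $i\ne0$, $\sum_{i\in\mathbb Z}\gamma_i=0$ and $\gamma_i\sim-c_\delta|i|^{-1-2\delta}$. The partial autocorrelation at lag $i$ is $-\delta/(i+\delta)$.

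It follows that $\operatorname{Var}(u_{t+i}-u_t)\sim c_\delta'i^{2d-1}$. By Gaussianity and Kolmogorov's tightness criterion, $(\nu^{-1/2}u_{[Tx]},z_{[Tx]})$ converges weakly to a continuous process $(U,J)$. Here $U$ is a multiple of a fractional Brownian motion, and $J(x)=(1,\dots,x^p,B(x),\dots,B(x)^s)'$ for an independent Brownian motion $B$. The components of $(U,J)$ are almost surely linearly independent.

For any random vector $\theta$ put $u_t^\theta=u_t-\theta'z_t$ and $R_\theta^2=\nu+\|\theta\|^2$. Then $u^\theta_t/R_\theta$ is a combination of $(\nu^{-1/2}u_t,z_t)$ with a coefficient vector of norm one. Hence
$$\max_t|u_t^\theta|\asymp_p\|u^\theta_{t-1}\|_N\asymp_pR_\theta,\qquad\max_{|t-t'|\le l}|u_t^\theta-u_{t'}^\theta|=o_p(R_\theta)\ \text{ if } l=o_p(T).\tag{A.1}$$
Moreover, $\hat u=u^{\hat\theta}$ with $\hat\theta=O_p(\sqrt\nu)$.

We also use a perturbation fact. Suppose that $\|G^{-1/2}\hat GG^{-1/2}-I\|\le\epsilon\le1/2$, and that $\psi$ and $\hat\psi$ minimise the quadratic forms $G$ and $\hat G$ over the same affine set. Then the minima agree up to a factor in $[1-\epsilon,1+\epsilon]$, and
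$$\|\hat\psi-\psi\|_G\le2\epsilon\|\psi\|_G.\tag{A.2}$$
Indeed, the first-order conditions give $(\hat\psi-\psi)'\hat G(\hat\psi-\psi)=-(\hat\psi-\psi)'(\hat G-G)\psi$.

**Lemma 1.**

*(a) If $\tau\ge0$ and $\Gamma_0$ is a principal submatrix of $\Gamma$, then $(\Gamma_0+\tau I)^{-1}$ has $1$-norm and spectral norm at most $C\Pi^2$. In particular, $\|\psi\|_1\le C\sqrt q\,\Pi\|\psi\|_\Gamma$.*

*(b) $\|\phi\|_1=\phi(1)\asymp\Pi$ and $\|\phi\|_\Gamma\ge1$.*

*(c) The spectral density of $\xi_t$ has trace at most $Cq$.*

*Proof.* The case $d=1$ is immediate, so let $\delta>0$.

(a) In each row, the diagonal entry exceeds the sum of the absolute off-diagonal entries by at least $\sum_{|i|\ge q}|\gamma_i|\ge c\Pi^{-2}$. Diagonal dominance and symmetry give both bounds.

(b) A strictly diagonally dominant matrix with positive diagonal and nonpositive off-diagonal entries has a nonnegative inverse. The Yule–Walker equations thus give $\phi_i\ge0$. The Durbin–Levinson recursion gives $\phi(1)=\prod_{i=1}^{q-1}(1+\delta/(i+\delta))\asymp q^\delta$. The innovation variance of $w_t$ is one, so $\|\phi\|_\Gamma\ge1$.

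(c) Up to a normalising constant, the trace at a point $\omega$ of the unit circle is the supremum of $f(\omega)=|\psi(\omega)|^2|1-\omega|^{2\delta}$ over complex polynomials $\psi$ of degree below $q$ for which $f$ has mean one on the circle. The function $f$ is subharmonic in the plane. The function $f(\omega)|\omega|^{-2q}$ is subharmonic outside the disc and vanishes at infinity. So the mean of $f$ over any centred circle of radius at most $1+1/q$ is at most $e^2$. The sub-mean inequality on the disc of radius $1/q$ about $\omega$ gives $f(\omega)\le4e^2q$. ∎

Put $\chi_t=\sqrt T\Delta z_t$, $\boldsymbol\chi_t=(\chi_t',\dots,\chi_{t-q}')'$ and $Q=\langle\chi_t,\chi_t\rangle$. With $\dot z_t=\partial z_t/\partial X_t$, we have $\chi_t=\dot z_{t-1}v_t$ up to a remainder of $L^4$ norm $O(T^{-1/2})$. In particular, $Q=\langle\dot z_{t-1},\dot z_{t-1}\rangle+o_p(1)$. Define $w^\theta_t$ and $\xi_t^\theta$ from $u_t^\theta$ as $w_t$ and $\xi_t$ are defined from $u_t$.

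**Lemma 2.** *Let $\theta=O_p(\sqrt\nu)$ and $\tau=\theta'Q\theta/T=O_p(\nu/T)$.*

*(a) Uniformly in $0\le i,j\le q$, we have $|E\langle u_{t-1},w_{t-j}\rangle|\le C$, and each of the following has $L^2$ norm $O(T^{-1/2})$:*
$$\langle w_{t-i},\chi_{t-j}\rangle,\qquad\langle z_{t-1},w_{t-j}\rangle,\qquad\langle\chi_{t-i},\chi_{t-j}\rangle-1\{i=j\}Q,\qquad\langle z_{t-1},\chi_{t-j}\rangle,$$
$$\nu^{-1/2}\langle u_{t-1},\chi_{t-j}\rangle,\qquad\nu^{-1/2}\big(\langle u_{t-1},w_{t-j}\rangle-E\langle u_{t-1},w_{t-j}\rangle\big).$$

*(b) $\|\langle\xi_t,\boldsymbol\chi_t\rangle\|$ and $\|\langle\xi_t^\theta,\xi_t^\theta\rangle-I-\tau\Gamma^{-1}\|$ are $O_p(q/\sqrt T)$, and $\|\tau\Gamma^{-1}\|=O_p(k/T)$.*

*(c) $\|\langle\xi_t^\theta,z_{t-1}\rangle\|=O_p(\sqrt{q/T})$ and $\|\langle\xi_t^\theta,u_{t-1}\rangle\|=o_p(\sqrt\nu)$.*

*Proof.* (a) The mean is bounded by $\sum_i|\gamma_i|$. The first two bounds hold because $w$ has a bounded spectral density and is independent of $z$.

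Apart from the remainder in $\chi$, the third quantity for $i\ne j$ is an average of martingale differences, and so is the fifth given $u$. For $i=j$ the third consists of at most $2q$ boundary terms divided by $N$. For the fourth, write $z_{t-1}=z_{t-j-1}+T^{-1/2}\sum_{i=1}^j\chi_{t-i}$. The first part again gives martingale differences, and the third bound handles the rest.

For the sixth, the inner product of two centred jointly Gaussian vectors has at most twice the variance it would have if they were independent. That variance is $O(\nu T)$ here.

(b) By Lemma 1(c), any scalar series $f_t$ independent of $w$ satisfies
$$E\big[\|\langle\xi_t,f_t\rangle\|^2\mid f\big]\le Cq\|f_t\|_N^2/N.\tag{A.3}$$
Summing over the components of $\boldsymbol\chi_t$ gives the first bound. Isserlis' formula, Parseval's identity and Lemma 1(c) bound the expected squared Frobenius norm of $\langle\xi_t,\xi_t\rangle-I$ by $Cq^2/N$. By (a), $\langle\boldsymbol\chi_t,\boldsymbol\chi_t\rangle=I\otimes Q+O_p(q/\sqrt T)$.

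Since $w_t^\theta=w_t-T^{-1/2}\theta'\chi_t$, we have $\xi_t^\theta=\xi_t-\Theta\boldsymbol\chi_t$ for a matrix $\Theta$ with $\|\Theta\|=O_p(\sqrt{k/T})$ and $\Theta(I\otimes Q)\Theta'=\tau\Gamma^{-1}$. Expanding the product proves (b).

(c) By (a), the terms involving $\Theta\boldsymbol\chi_t$ are $O_p(\sqrt{q/T})$ and $O_p(\sqrt{q\nu/T})$. The bound on $\langle\xi_t,z_{t-1}\rangle$ is (A.3).

For $\langle\xi_t,u_{t-1}\rangle$, approximate $\nu^{-1/2}u_{t-1}$ by a step function on a fixed number of equal intervals. By (A.3) applied to indicators, the step function contributes $O_p(\sqrt{q/T})$. The remainder contributes at most $\|\langle\xi_t,\xi_t\rangle\|^{1/2}$ times its supremum norm. By tightness, this is arbitrarily small in probability when the number of intervals is large. ∎

For $\theta=O_p(\sqrt\nu)$, let $\phi^\theta$ minimise $\|\psi(L)w_t^\theta\|_N$ over polynomials of degree below $q$ with $\psi_0=1$. Put $e_t^\theta=\phi^\theta(L)w_t^\theta$ and $g_t=\phi^\theta(L)u_t^\theta$. Write the autoregression fitted to the OLS residuals as
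$$\hat A_q(L)=\hat aL+(1-L)\hat\pi(L),\qquad\hat\pi_0=1,\quad\deg\hat\pi<q.$$

**Lemma 3.**

*(a) $\|\phi^\theta-\phi\|_1=o_p(\Pi)$, $\|\phi^\theta\|_\Gamma=O_p(1)$, $\|e_t^\theta\|_N\asymp_p1$, and*
$$-2\phi^\theta(1)\langle u_{t-1}^\theta,e_t^\theta\rangle=\|e_t^\theta\|_N^2-\frac{g_T^2-g_q^2}N=\|e_t^\theta\|_N^2+O_p(k/T).\tag{A.4}$$

*(b) $\|\hat\pi-\phi\|_1=o_p(\Pi)$, $\hat S_q\asymp_p1$ and $\hat a=O_p(\Pi/k)$. In the fractional case $\hat a\asymp_p\Pi/k$.*

*Proof.* (a) Let $\bar\phi$ minimise $\psi'(\Gamma+\tau I)\psi$ subject to $\psi_0=1$. Deleting coordinate zero, the first-order conditions give $(\Gamma_0+\tau I)(\bar\phi-\phi)=-\tau\phi$. If $d=1$, the right-hand side vanishes. Otherwise Lemma 1 gives $\|\bar\phi-\phi\|_1=O_p(\Pi k/T)=o_p(\Pi)$.

Apply (A.2) with $G=\Gamma+\tau I$ and use Lemma 2(b). This gives $\|\phi^\theta-\bar\phi\|_\Gamma=O_p(q/\sqrt T)$ and the claims on $\|\phi^\theta\|_\Gamma$ and $\|e^\theta_t\|_N$. By Lemma 1(a), $\|\phi^\theta-\bar\phi\|_1=O_p(\Pi\sqrt{q^3/T})=o_p(\Pi)$.

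The difference $g_{t-1}-\phi^\theta(1)u^\theta_{t-1}$ is a combination of $w^\theta_{t-1},\dots,w^\theta_{t-q+1}$, so it is orthogonal to $e_t^\theta=\Delta g_t$. Summing $2g_{t-1}\Delta g_t=\Delta(g_t^2)-(\Delta g_t)^2$ gives the identity in (A.4). Finally, $\max_tg_t^2=O_p(\Pi^2\nu)=O_p(k)$.

(b) Take $\theta=\hat\theta$. Let $\hat u_{t-1}=\psi(L)w_t^\theta+u_t^\perp$, with $\psi_0=0$, be the least squares decomposition on the lagged differences. By Lemma 2(b),(c) and (A.1), $\|\psi\|_\Gamma=o_p(\sqrt\nu)$ and $\|u_t^\perp\|_N^2\asymp_p\nu$. Partitioned regression gives
$$\hat a=-\frac{\langle\hat u_{t-1},e_t^\theta\rangle}{\|u_t^\perp\|_N^2},\qquad\hat\pi=\phi^\theta-\hat a\psi,\qquad\hat S_q=\|e_t^\theta\|_N^2-\hat a^2\|u_t^\perp\|_N^2 .$$
Since $1/(\Pi\nu)=\Pi/k$, the claims on $\hat a$ follow from (A.4). Then $\|\hat a\psi\|_1=o_p(\Pi\sqrt{q/k})$ and $\hat a^2\|u_t^\perp\|_N^2=O_p(1/k)$, which gives the rest. ∎

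**Proof of Theorem 2(a).** Put $\theta=\check\beta-\beta$, so that $\check u=u^\theta$. For $0\le i<b$,
$$\hat A_q(L)\varphi_{j,t_j+i}=\hat a\sum_{l=0}^{i-1}\check u_{t_j+l}+\sum_{l=0}^{\min(i,q-1)}\hat\pi_l\check u_{t_j+i-l}.$$
Let $\mathcal E=R_\theta(|\hat a|b+\Pi)$. By (A.1) and Lemma 3(b), this expression is $O_p(\mathcal E)$ uniformly in $i$ and $j$. For $i\ge q$ it equals $(\hat ai+\phi(1))\check u_{t_j}+o_p(\mathcal E)$, again uniformly. Since $q/b\to_p0$,
$$b\hat S_qK_j^{BIAM}=\check u_{t_j}^2\int_0^1\big(\hat abx+\phi(1)\big)^2dx+o_p(\mathcal E^2)$$
uniformly in $j$. The integral lies between two constant multiples of $\hat a^2b^2+\Pi^2$. Every date is within $2b$ of some $t_j$, so (A.1) gives $\max_j\check u_{t_j}^2\asymp_pR_\theta^2$. Thus
$$K_{\max}^{BIAM}\asymp_p\frac{R_\theta^2}\nu\Big(\nu\hat a^2b+\frac kb\Big).$$
In the fractional case $\nu\hat a^2\asymp_p1/k$. If $d=1$, then $\nu\hat a^2b=O_p(b/T)$ and $k/b=T/b$ dominates. ∎

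### A.3 The FM-GLS Estimator under the Alternative

**Proof of Theorem 2(b).** Put $\varrho=1/(\Pi^2\sqrt k)$. For some $\epsilon>0$,
$$\varrho\sqrt T=(T/q^3)^\delta\ge T^\epsilon,\qquad\text{so that}\qquad\Pi^2\sqrt k\le\sqrt T.\tag{A.5}$$
The six quantities in Lemma 2(a) are polynomials of bounded degree in Gaussian variables. For such polynomials every finite moment norm is bounded by a constant times the $L^2$ norm (Janson, 1997, Theorem 5.10). Their maxima over $i,j$ are therefore $O_p(\varrho)$. We call these the *entrywise bounds*. Since $\varrho\sqrt\nu\le1$, they give, for every $\theta=O_p(\sqrt\nu)$,
$$\max_j|\langle\hat u_{t-1},w^\theta_{t-j}\rangle|+\max_j|\langle\hat u_{t-1},v_{t-j}\rangle|=O_p(1).\tag{A.6}$$

*Step 1: the coefficients $c_1$ and $c_2$.* Let $\iota$ select the coordinate $X_t$ of $z_t$, so that $\iota'\chi_t=v_t$. Put$$\mu=\frac{\hat\theta'Q\iota}{\sqrt T\,\iota'Q\iota}=O_p(\sqrt{\nu/T}),\qquad\theta^+=\hat\theta-\sqrt T\mu\iota.$$
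A superscript $+$ stands for $\theta^+$. Then $w_t^+=\Delta\hat u_t+\mu v_t$ and $\theta^{+\prime}Q\iota=0$. With $\mathbf v_t=(v_t,\dots,v_{t-q})'$, Lemma 2 therefore gives $\|\langle\xi_t^+,\mathbf v_t\rangle\|=O_p(q/\sqrt T)$. The vector
$$\mathbf s_t=\big(\hat u_{t-1}/\|\hat u_{t-1}\|_N,\ \xi_t^{+\prime},\ \mathbf v_t'\big)'$$
is an invertible linear transform of $(\zeta_t,\dots,\zeta_{t-q})$. By Lemma 2, $\|\langle\mathbf s_t,\mathbf s_t\rangle-I\|=o_p(1)$.

Let $\mathcal P$ be the sample projection on the VAR regressors. These span three asymptotically orthogonal groups: the level $\hat u_{t-1}$, the $q-1$ lags of $w_t^+$, and the $q$ lags of $v_t$. Take $f_t\in\{e_t^+,v_t\}$. Its projections on the last two groups have norm $O_p(q/\sqrt T)$. By (A.4) and Lemma 2(a),(c), its projection on the level has norm $O_p(k^{-1/2}+\sqrt{q/T})$. Hence
$$\|\mathcal Pf_t\|_N=o_p(q^{-1/2}).\tag{A.7}$$
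By Lemma 1(a), it follows that $f_t-\mathcal Pf_t=a\hat u_{t-1}+\pi(L)w_t^++\psi(L)v_t$ with
$$a=o_p((q\nu)^{-1/2}),\qquad\|\pi\|_1=O_p(\Pi),\qquad\|\psi\|_1=O_p(1).\tag{A.8}$$
This residual is orthogonal to $\hat u_{t-1}$, so (A.6) also yields $a=O_p(\Pi/\nu)$.

The VAR residuals are $\tilde\varepsilon_t=v_t-\mathcal Pv_t$ and $\tilde\eta_t=e_t^+-\mathcal Pe_t^+-\mu\tilde\varepsilon_t$. For $f_t=e_t^+$ we have $\psi_0=0$. The entrywise bounds and $\theta^{+\prime}Q\iota=0$ then give $\langle e_t^+-\mathcal Pe_t^+,v_t\rangle=O_p(\Pi\varrho)=O_p(k^{-1/2})$. Consequently
$$\tilde\Sigma=\operatorname{diag}(\|e_t^+\|_N^2,1)+o_p(1),\qquad c_1=O_p\big(k^{-1/2}+\sqrt{\nu/T}\big).\tag{A.9}$$

Since $\mu\Pi=o_p(1)$, the VAR polynomial has the two columns
$$\hat F(L)=\big[\mathbf aL+(1-L)\boldsymbol\pi(L),\ \boldsymbol\psi(L)\big],$$
whose entries obey (A.8), with $\mathbf a=O_p(\Pi/\nu)$. Therefore
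$$|c_2|\le(\det\tilde\Omega)^{-1/2}=|\det\hat F(1)|\,(\det\tilde\Sigma)^{-1/2}=O_p(\Pi/\nu).\tag{A.10}$$

*Step 2: the first $q$ rows of the BIAM.* Put $Y_t=(\zeta_{t-q+1}',\dots,\zeta_t')'$ and $G=\langle Y_{t-1},Y_{t-1}\rangle$. Let $\hat\Psi_0$ be the matrix of the terms $t\le q$ in (2.1), for the series $\zeta_t$. We claim that
$$\|G^{1/2}\hat\Psi_0G^{1/2}-I\|=O_p(q^{5/2}/T).\tag{A.11}$$

Continue $u_t$, $z_t$ and $\hat u_t=u_t-\hat\theta'z_t$ up to date $T+q$. As $Y_{t-1}$ is a linear function of $\mathbf s_t$,
$$\Lambda:=\sum_{t=T}^{T+q-1}Y_t'G^{-1}Y_t\le2\sum_{t=T+1}^{T+q}\|\mathbf s_t\|^2=O_p(q^2).$$
For $\ell<q$, let $G_\ell$ be the submatrix of $G$ for its first $\ell+1$ dates. The moment matrix of the VAR($\ell$) fit contains the same windows as $G_\ell$ and $q-\ell$ more. The extra windows are initial segments of distinct vectors among $Y_T,\dots,Y_{T+q-1}$. The two moment matrices thus have relative distance at most $\epsilon_1=(q+\Lambda)/N$, simultaneously for all $\ell$.

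Let $\hat m_\ell$ be the block row of coefficients of $\hat A_\ell(L)$, ordered like $Y_t$ and padded with zeros. Let $\bar m_\ell$ and $\bar S_\ell$ be the block row and residual covariance computed from $G_\ell$. By Gram–Schmidt, the block rows $\bar S_\ell^{-1/2}\bar m_\ell G^{1/2}$, $\ell<q$, form an orthogonal matrix.

Apply (A.2) to each linear combination of the two equations. Replacing $\bar m_\ell$ by $\hat m_\ell$ moves each block row by at most $2\epsilon_1$, and $(1-\epsilon_1)\bar S_\ell\preceq\hat S_\ell\preceq(1+\epsilon_1)\bar S_\ell$. The total error is $O(\sqrt q\,\epsilon_1)$, which proves (A.11). The same proof gives (A.11) for the scalar series $\hat u_t$.

*Step 3: $\tilde\Delta_{vv}=O_p(1)$.* Write the fitted VAR in companion form as $Y_t=\Phi Y_{t-1}+\mathsf E(\tilde\eta_t,\tilde\varepsilon_t)'$, where $\mathsf E$ inserts the last block. Put
$$\mathcal L_l=\sum_{j=0}^{l-1}\Phi^j\mathsf E\tilde\Sigma\mathsf E'\Phi'^j,\qquad V_l=\Phi^lG\Phi'^l+\mathcal L_l.$$
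The artificial state $Y_q^*$ has covariance $\hat\Psi_0^{-1}\preceq2G$, so $\operatorname{Var}(Y^*_{q+l})\preceq2V_l$. The normal equations give
$$\Phi G\Phi'+\mathsf E\tilde\Sigma\mathsf E'=G+\frac{Y_TY_T'-Y_qY_q'}N\preceq G+\frac{Y_TY_T'}N\preceq\Big(1+\frac\Lambda N\Big)G.$$
Iterating the two inequalities yields
$$V_l\preceq G+\frac1N\sum_{j=0}^{l-1}\Phi^jY_TY_T'\Phi'^j,\qquad V_l\preceq\Big(1+\frac\Lambda N\Big)^lG.\tag{A.12}$$

The inputs $\mathbf f_t=\hat F(L)(\zeta_t1\{t>T-q\})$ steer the state from zero to $Y_T$. That is, $Y_T=\sum_{i=0}^{q-1}\Phi^i\mathsf E\mathbf f_{T-i}$. By the form of $\hat F$ and (A.8),
$$\sum_{i=0}^{q-1}\|\mathbf f_{T-i}\|=O_p\big(\sqrt q+\Pi(\sqrt\nu+q)+q\big)=o_p(\sqrt T).$$
Minkowski's inequality in the first bound of (A.12) now gives, for all $l$,
$$V_l\preceq G+\epsilon_2\mathcal L_{l+q}\preceq G+\epsilon_2V_{l+q},\qquad\epsilon_2=\frac1N\Big(\sum_{i=0}^{q-1}\|\tilde\Sigma^{-1/2}\mathbf f_{T-i}\|\Big)^2=o_p(1).$$
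We have $\epsilon_2\le1/4$, and $(1+\Lambda/N)^q\le2$ because $q^3/T\to0$. Iterate the last display. The second bound in (A.12) makes the remainder vanish, so $V_l\preceq2G$. Hence $\operatorname{Var}(Y_t^*)\preceq4G$ for all $t\ge q$.

The $v$-block of $G$ is $I+o_p(1)$ and $\bar r=O(q)$. Thus $v_T^*$ has variance $O_p(1)$, and $\sum_{1\le i<\bar r}v^*_{T-i}$ has variance $O_p(q)$. The predictable part of $v_T^*$ has variance at most $4\|\mathcal Pv_t\|_N^2=o_p(1/q)$ by (A.7). Cauchy–Schwarz gives $\tilde\Delta_{vv}=O_p(1)$.

*Step 4: the normal equations.* Split $z_t$ into its deterministic part $z_t^D$ and its stochastic part $z_t^S$, and put $h=T/(k\nu)\asymp_pT\hat a^2$. Write (2.3) as $\hat\beta^G-\beta=H^{-1}\mathbf g$ with $H=Z'\hat\Psi Z$. We show that
$$H=hH_1+\begin{pmatrix}0&0\\0&H_2\end{pmatrix},\qquad\mathbf g=O_p(h\sqrt\nu)+\begin{pmatrix}0\\\mathbf g_2\end{pmatrix},\qquad\mathbf g_2=O_p(\sqrt\nu),\tag{A.13}$$
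where $H_1,H_2$ are positive definite and $H_1,H_1^{-1},H_2^{-1}$ are $O_p(1)$. Terms of order $\sqrt{T/k}=\sqrt{h\nu}\le(h+1)\sqrt\nu$ are admissible in the stochastic block of $\mathbf g$.

*Rows $t>q$.* Each $T\Delta z^D_{t-i}$, $i<q$, is a bounded matrix times $z^D_{t-1}$, and $\Pi/T=o_p(|\hat a|)$. Hence
$$\hat A_q(L)z_t=\hat a(I+o_p(1))z_{t-1}+T^{-1/2}\begin{pmatrix}0\\\hat\pi(L)\chi_t^S\end{pmatrix},\qquad\hat A_q(L)u_t=\hat au_{t-1}+\hat\pi(L)w_t,$$
where the $o_p(1)$ matrix does not depend on $t$.

In $H$, the first term of $\hat A_q(L)z_t$ contributes $h$ times a matrix with eigenvalues $\asymp_p1$. By the entrywise bounds, the cross terms are $O_p(\sqrt T|\hat a|\Pi\varrho)=o_p(h)$. The second term contributes $\hat S_q^{-1}\|\hat\pi\|^2(Q^{SS}+o_p(1))$ to $H_2$. Here $\|\hat\pi\|\ge1$, and the stochastic block $Q^{SS}$ of $Q$ has an almost surely positive definite limit.

In $\mathbf g$, the first term contributes $O_p(T\hat a^2\sqrt\nu+T|\hat a|\Pi\varrho)=O_p(h\sqrt\nu)$. The second contributes $O_p(\sqrt T\Pi^2\varrho)=O_p(\sqrt{T/k})$, and only to the stochastic block.

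*Rows $t\le q$.* Use the scalar versions of $\hat\Psi_0$ and $G$. Give a sequence $f_1,\dots,f_q$ the coordinates
$$\Big(f_q/\|\hat u_{t-1}\|_N,\ \ \Gamma_0^{-1/2}(\Delta f_q,\dots,\Delta f_2)'\Big),$$
where $\Gamma_0$ is the covariance matrix of $q-1$ consecutive values of $w_t$. In these coordinates $G=I+o_p(1)$, and its off-diagonal block is $O_p(\Pi\sqrt{q/\nu})$ by (A.6). The same holds for $G^{-1}$. By (A.11), $\hat\Psi_0=G^{-1}+O_p(q^{5/2}/T)$.

The coordinates of $u$ and of $(\sqrt T/\Pi)z^S$ are $(O_p(1),O_p(\sqrt q))$. Those of $z^D$ are $(O_p(\nu^{-1/2}),O(\Pi\sqrt q/T))$. By (A.5), $q\Pi/\sqrt\nu\le q\sqrt T/k\le T/k$. Therefore
$$z^{D\prime}\hat\Psi_0u=O_p\Big(\frac{1+q\Pi/\sqrt\nu+q^3/T}{\sqrt\nu}+\frac{\Pi q}T\Big)=O_p(h\sqrt\nu).$$
The same bounds give $z^{D\prime}\hat\Psi_0z^S=O_p(h\sqrt{k/T})=o_p(h)$ and $z^{D\prime}\hat\Psi_0z^D=O_p(1/\nu)=o_p(h)$. They also give $z^{S\prime}\hat\Psi_0u=O_p(q\Pi/\sqrt T)=o_p(1)$. The positive semidefinite matrix $z^{S\prime}\hat\Psi_0z^S$ is added to $H_2$.

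*Corrections.* Both $Z'v$ and $\dot Z$ are $O_p(\sqrt T)$, and $\dot Z$ vanishes in the deterministic block. By (A.10), Step 3 and (A.5), the terms containing $c_2$ are $O_p(\sqrt T\Pi/\nu)=O_p(h\sqrt\nu)$. By (A.9), $c_1\dot Z=O_p(\sqrt{T/k}+\sqrt\nu)$. This proves (A.13).

Finally, $H\succeq hH_1$ gives $H^{-1}=O_p(1/h)$. With $\mathbf t=(0',\mathbf g_2'H_2^{-1})'$ we have
$$H^{-1}(0',\mathbf g_2')'=\mathbf t-hH^{-1}H_1\mathbf t=O_p(\sqrt\nu).$$
Hence $\hat\beta^G-\beta=O_p(\sqrt\nu)$, and part (a) gives the order of the statistic. ∎

### A.4 The Kernel Tests and the Corollaries

**Proof of Theorem 3.** By (2.2), the residuals satisfy, uniformly in $t$,
$$\check u_t=\hat u_t-\hat cv_t+O_p(T^{-1/2})\big(|\hat c|+|\hat\Delta_{vu}-\hat c\hat\Delta_{vv}|\big).\tag{A.14}$$
Let $\mathcal V_j$ be $b^{-2}$ times the sum of the squared partial sums of $v_t$ in block $j$. This Gaussian quadratic form has trace at most one and largest eigenvalue $\{2b\sin(\pi/(4b+2))\}^{-2}\to4/\pi^2$. Chernoff's bound and a union bound give
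$$\max_j\mathcal V_j\le\big(8/\pi^2+o_p(1)\big)\log M.\tag{A.15}$$
Lemma 3 with $q=1$ gives $1-\hat\rho_u=\hat a\to_p0$ and $\hat\sigma_u^2\asymp_p1$. Also $\hat\rho_v\to_p0$ and $\hat\sigma_v^2\to_p1$. Hence $m=1.1447(T/\hat a^2)^{1/3}(1+o_p(1))$.

**(a)** Here $\hat a\asymp_p1/\nu$, so $m\asymp_pm_T=o(T/\log T)$. By (A.1), $\hat\Omega_{uu}\asymp_pm_T\nu$.

The sum of the sample autocovariances of $v_t$ over lags $1,\dots,l$ has $L^2$ norm at most $\sqrt{l/T}$. A Bartlett sum is the average of these truncated sums over real $l\in[0,m]$. On the event $m\in[m_T/C,Cm_T]$, bound it by the integral of their absolute values over $[0,Cm_T]$, divided by $m_T/C$. This shows that $\hat\Omega_{vv}$ and $\hat\Delta_{vv}$ tend to one in probability.

Uniformly in the integer $i$, the sum $\sum_tv_tu_{t+i}$ has $L^2$ norm $O(\sqrt{T\nu})$ by independence. The sum $\sum_tv_tz_{t+i}$ has $L^2$ norm $O(\sqrt T)$. To see this, let $f_t$ be a component of $z_{t+i}$ and $\partial_t=\partial/\partial v_t$. Gaussian integration by parts gives
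$$E\Big(\sum_t(v_tf_t-\partial_tf_t)\Big)^2\le\sum_tEf_t^2+\sum_{t,t'}E(\partial_{t'}f_t)^2,$$
and each derivative has $L^2$ norm $O(T^{-1/2})$.

Summing over lags, $\hat\Omega_{uv}$, $\hat\Delta_{vu}$ and $\hat c$ are $O_p(m_T\sqrt{\nu/T})$. Thus $\hat\Omega_{u.v}\asymp_pm_T\nu$, and the last term of (A.14) is $o_p(\sqrt\nu)$. By (A.15), the term $\hat cv_t$ changes $\sqrt{K^{ker}_{\max}}$ by $O_p(\sqrt{m_T\log T/T})=o_p(1)$. Without that term the statistic is $\asymp_pb/m_T$, by (A.1). Comparison with (2.5) proves (a).

**(b)** Now $U$ and $B$ are independent standard Brownian motions. For continuous paths $(U,B)$ starting at zero, put $\dot J=\partial J/\partial B$ and
$$\vartheta=\Big(\int JJ'\Big)^{-1}\int JU,\qquad\hat U=U-\vartheta'J,\qquad a_\infty=\frac{1+\int(\vartheta'\dot J)^2+\hat U(0)^2-\hat U(1)^2}{2\int\hat U^2}.$$
Let $m_\infty=1.1447a_\infty^{-2/3}$. Let $\mathcal G(x)=(\int_0^x\hat U,\ B(x))'$, extended continuously by constants outside $[0,1]$. Define
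$$\Omega^\infty=\frac1{m_\infty}\int_{\mathbb R}\big(\mathcal G(x+m_\infty)-\mathcal G(x)\big)\big(\mathcal G(x+m_\infty)-\mathcal G(x)\big)'dx,\qquad\Xi=\frac{(\Omega^\infty_{uv})^2}{\Omega^\infty_{vv}\det\Omega^\infty}.$$
Let $\mathcal O$ be the set of paths for which $\int JJ'$ is invertible, $\hat U\neq0$, $a_\infty>0$, $\det\Omega^\infty>0$ and $\Xi<1$. This set is open in the supremum norm.

It is also nonempty. Fix $B$ with $\int JJ'$ invertible, and choose $U_1,U_2$ with linearly independent residuals $\hat U_1,\hat U_2$. Put $U=\epsilon(U_1\cos\omega+U_2\sin\omega)$, with $\epsilon$ so small that $a_\infty>0$ for all $\omega$. The diagonal of $\Omega^\infty$ is positive, because a periodic function that vanishes on a half-line is zero. The entry $\Omega^\infty_{uv}$ is continuous in $\omega$ and changes sign under $\omega\mapsto\omega+\pi$. It therefore vanishes for some $\omega$, which gives a point of $\mathcal O$. Since Wiener measure has full support, $p_0=P((U,B)\in\mathcal O)>0$.

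Pass to a Skorokhod representation in which the scaled paths converge uniformly, and work on the event $(U,B)\in\mathcal O$. By (A.4) and Lemma 2(b) with $q=1$, we have $T\hat a\to_pa_\infty$. Hence $m/T\to_pm_\infty$. The identity
$$(1-|t-t'|/m)_+=m^{-1}\int1\{t,t'\in(x,x+m]\}\,dx$$
shows that $\operatorname{diag}(T^{-1},1)\,\hat\Omega\,\operatorname{diag}(T^{-1},1)\to_p\Omega^\infty$. Thus $\hat c=O_p(T)$, $\hat\Omega_{u.v}\asymp_pT^2$ and $\hat c^2/\hat\Omega_{u.v}\to_p\Xi$.

Moreover, $|\hat\Delta_{vu}|\le2\max_t|\hat u_t|\max_t|x_t|=O_p(T)$ and $2\hat\Delta_{vv}=\hat\Omega_{vv}+T^{-1}\sum_tv_t^2=O_p(1)$. So (A.14) reads $\check u_t=-\hat cv_t+O_p(\sqrt T)$, and
$$\sqrt{K^{ker}_{\max}}\le\Big((\Xi+o_p(1))\max_j\mathcal V_j\Big)^{1/2}+O_p\big(\sqrt{b/T}\big).$$
By (A.15), (2.5) and $\Xi<1$, the probability of rejecting on this event tends to zero. ∎

**Proof of Corollary 1.** We have $k\asymp T^{1-2(1-d)(1-\kappa)}$, and this exponent equals $\lambda$ only at $d=d^*$. For $d\neq d^*$, Theorem 2(a) shows that the prefiltered statistic grows at least like a positive power of $T$. At $d^*$ it is $O_p(1)$ by Theorem 2(b). The critical value is of order $\log T$, which gives the first row. The second row is Theorem 3, since $\lambda>(4d-1)/3$ if and only if $d<d^\dagger$. ∎

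**Proof of Corollary 2.** (a) Define $d_T$ by $2d_T-1=\log(b/q)/\log(T/q)$. This number lies in $[\epsilon,1-\epsilon]$. Then $k=b$ and $m_T/b=(T^{1/3}/q)^{2-2d_T}\ge1$. Apply Theorems 2(b) and 3(a) along each subsequence on which $d_T$ converges.

(b) By Theorem 1(a), the limit superior of the size is at most $2(1-e^{-\alpha/2})<\alpha$. Let $b_1<b_2$ be the two block lengths. For every $k$ we have $\max(k/b_1,b_2/k)\ge\sqrt{b_2/b_1}$, which grows like a positive power of $T$. Theorem 2(a) and (2.5) give consistency. ∎
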